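# Sample Complexity of the Last Iterate of Policy Gradient Finding Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy gradient run returns its final policy, yet guarantees for non-concave objectives usually concern some unidentified iterate. Yang, Zheng and Pan (2020) state a bound for the final iterate, assuming that every approximate second-order stationary point (SOSP) lies in a strongly concave basin. We remove this assumption and determine the resulting complexity. For REINFORCE with a constant step-size, positive rewards and a smooth Fisher-non-degenerate policy, the number of trajectories needed for the last iterate to be an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP with probability $1-\delta$ is
$$\widetilde\Theta\big(\epsilon^{-16/3}\delta^{-2}\big),$$
for every $\delta$ between $\epsilon^{1/13}$ and a constant. No noise is injected, and the sampling noise may be finitely supported and depend on the policy. The upper bound shows that the iteration loses track of elapsed time. The lower bound is a two-parameter bandit in which the sampling noise drives a ratchet that keeps time as accurately as the upper bound permits.

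## 1 Introduction

Policy gradient methods (Williams, 1992) perform stochastic gradient ascent on the expected return of a parameterized policy. The return is not concave, so a natural goal is an approximate SOSP. Zhang et al. (2020) and Mu and Klabjan (2024) bound the number of samples needed to visit such a point. These results do not cover the policy that the agent holds when its budget runs out, because the iteration may cross a plateau and be on a slope again at the end.

Yang et al. (2020) address the final policy. They state that it is an approximate SOSP after $\mathcal O(\epsilon^{-9/2}\log\frac1\delta)$ samples. Their argument rests on a strict-saddle assumption, under which any approximate SOSP lies in a basin that traps the iteration. Their other assumptions concern smoothness, the rewards and the Fisher information. This one restricts the landscape of an unknown environment, and it excludes plateaus.

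Some assumption is necessary. Drori and Shamir (2020) prove that smoothness and bounded variance alone give no finite bound for the last iterate of stochastic gradient descent (SGD). This leads to the following question.

**Question 1.** *With no strict-saddle assumption, does the final policy of unmodified policy gradient become second-order stationary after a bounded number of samples, and what is that number?*

### 1.1 Our Work

We answer Question 1 for constant step-sizes. In the relevant range of the step-size $\alpha$ and the budget $K$, the worst-case probability that the last iterate is not an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP is, up to logarithmic factors,
$$\frac{1}{\epsilon^{2}\alpha^{1/3}\sqrt K}.$$
The best step-size is about $\epsilon^2$, which gives the complexity $\widetilde\Theta(\epsilon^{-16/3}\delta^{-2})$. Thus a polynomial last-iterate guarantee needs no strict-saddle assumption. Without that assumption, however, neither the exponent $9/2$ nor the factor $\log\frac1\delta$ is attainable.

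The main difficulty is that the noise is the algorithm's own. With finitely many states and actions, the iterates have finite support, and their laws at different times can be mutually singular. We overcome this by proving that a small Gaussian dither, used only in the analysis, barely changes the outcome of a polynomially long run. This comparison needs no contraction or mixing.

### 1.2 Paper Organization

Section 2 gives the setting and assumptions. Section 3 defines SOSPs and presents the example used in the lower bound. Section 4 states the results and derives the upper bound from three propositions. Section 5 discusses related and future work. The appendices contain the remaining proofs.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbb B(x,r)$ for a closed ball. Positive constants $c,C$ may change from line to line. They depend only on $p,h,G,\chi,\omega,R_{\min},R_{\max}$, defined below. Except in Theorem 2 and its proof, $\alpha$ is sufficiently small in terms of these parameters. We put $L=\log(1/\alpha)$.

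A quantity is *negligible* if it is $\mathcal O(\alpha^q)$ for every $q$, uniformly in the starting point. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By Azuma's inequality, a martingale whose increments are conditionally sub-Gaussian, with total variance proxy $\sigma^2$, stays within $cL\sigma$ w.o.p.

## 2 Policy Gradient Methods and Some Standard Assumptions

### 2.1 Reinforcement Learning

Consider a Markov decision process with finite horizon $h$, discount factor $\gamma\in(0,1]$, and rewards in $[R_{\min},R_{\max}]$. As in Yang et al. (2020), $R_{\min}>0$. A policy $\pi_\theta(a|s)$, with $\theta\in\mathbb R^p$, is a positive density with respect to a fixed measure on the actions. A trajectory $\tau$ has return $R(\tau)=\sum_{t<h}\gamma^tr_{t+1}$, and the objective is $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau)$.

### 2.2 Policy Gradient Methods

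REINFORCE draws one trajectory $\tau_k\sim\pi_{\theta_k}$ per step and sets
$$\theta_{k+1}=\theta_k+\alpha\, g(\tau_k|\theta_k),\qquad g(\tau|\theta)=R(\tau)\sum_{t<h}\nabla\log\pi_\theta(a_t|s_t).\tag{1}$$
Let $\nu_\theta$ be the law of the noise $\xi=g(\tau|\theta)-\nabla J(\theta)$, and let $\Sigma(\theta)$ be its covariance.

### 2.3 Standard Assumptions

**Assumption 1.** $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G$ for all $\theta,s,a$.

**Assumption 2.** $\nabla^2J$ is $\chi$-Lipschitz, where $\chi>0$.

**Assumption 3 (Fisher information).** There is $\omega>0$ such that, for all $\theta$,
$$\sum_{t<h}\gamma^t\,\mathbb E\big[\nabla\log\pi_\theta(a_t|s_t)\nabla\log\pi_\theta(a_t|s_t)^\top\big]\succeq\omega I .$$

These are the conditions of Yang et al. (2020), stated for a finite horizon and without their strict-saddle assumption. We use them only through the next lemma.

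**Lemma 1.** *Under Assumptions 1–3:*

- *(P1) $J$, $\nabla J$ and $\nabla^2J$ are bounded, and $\nabla^2J$ is Lipschitz.*
- *(P2) $\nu_\theta$ is centered and supported in $\mathbb B(0,C)$, and $\Sigma(\theta)\succeq cI$.*
- *(P3) $|\int f\,d\nu_\theta-\int f\,d\nu_{\theta'}|\le C\|\theta-\theta'\|$ for every $f$ that is $1$-Lipschitz on that ball.*

## 3 Second-Order Stationary Point

**Definition 1** (Nesterov and Polyak, 2006). A point $\theta$ is an $(\epsilon,\sqrt{\chi\epsilon})$-SOSP, or briefly an $\epsilon$-SOSP, if
$$\|\nabla J(\theta)\|\le\epsilon\quad\text{and}\quad\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\chi\epsilon}.$$

Assumptions 1–3 allow essentially any bounded smooth landscape, even with finitely many actions.

**Example 1.** Take one state, $h=1$ and $p=2$. Let $U:\mathbb R^2\to[-\frac14,\frac14]$ have its first three derivatives bounded by a universal constant. There are twelve actions $(e,j)$, with $e\in\{(1,0),(0,1),(1,1)\}$ and $0\le j\le3$, each of reward $2$. Two more actions $\pm$ have rewards $2\pm1$. Set
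$$\pi_\theta(e,j)=\tfrac1{264}\big(2+\cos(\langle e,\theta\rangle+j\pi/2)\big)^3,\qquad \pi_\theta(\pm)=\tfrac14\pm\tfrac12U(\theta).$$
Averaging a trigonometric polynomial of degree at most three over four equally spaced phases gives its mean. Hence the probabilities sum to one, $J=2+U$, and
$$\mathbb E[gg^\top]=\Sigma_0+\mathcal O(\|\nabla U\|^2),\qquad\mathbb E[g^{\otimes3}]=\mathcal O(\|\nabla U\|^3),\qquad \Sigma_0=\frac6{11}\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{2}$$
Assumptions 1–3 hold with universal constants, and $\omega=3/22$.

## 4 Main Result and Technique Overview

**Theorem 1 (upper bound).** *Under Assumptions 1–3 there are $\alpha_0,C>0$ with the following property. If $\alpha\le\alpha_0$, $\alpha L^8\le\epsilon^2\le1$ and $K\ge\alpha^{-7/3}$, then from every $\theta_0$ the iteration (1) satisfies*
$$\mathbb P(\theta_K\text{ is not an }\epsilon\text{-SOSP})\le C\left(\frac{L^6}{\epsilon^2\alpha^{1/3}\sqrt K}+\alpha^{1/25}\right).$$

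**Theorem 2 (lower bound).** *There are universal $c,\delta_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\epsilon^{1/13}\le\delta\le\delta_0$. For every $\alpha\in(0,1]$ and $K\le c\,\epsilon^{-16/3}\delta^{-2}$, some instance of Example 1 and some $\theta_0$ satisfy*
$$\mathbb P(\|\nabla J(\theta_K)\|>\epsilon)>\delta .$$

**Remark 1.** Take $\alpha=\epsilon^2/\log^9(1/\epsilon)$ in Theorem 1. For small $\epsilon$ and $\delta\ge\epsilon^{1/13}$, the failure probability is at most $\delta$ at each time
$$K\ge C\,\epsilon^{-16/3}\delta^{-2}\log^{18}(1/\epsilon).$$
By Theorem 2, both exponents are optimal. For smaller $\delta$, taking also $\alpha\le c\delta^{25}$ gives a bound polynomial in $1/\epsilon$ and $1/\delta$, which we do not claim to be sharp.

**Remark 2.** Theorem 1 holds for every stochastic gradient iteration satisfying (P1)–(P3). This includes SGD with replacement on a finite sum of functions with bounded derivatives of orders zero to three, provided the gradient covariance is uniformly positive definite. The constants depend on the dimension, and we do not track this dependence.

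### 4.1 Technique Overview

We first explain the exponent informally. On a ball of radius $\alpha^{1/3}$, the objective is quadratic up to the noise level $\alpha$. The noise needs about $n=\alpha^{-4/3}$ steps to cross such a ball, and the endpoint reveals little about how long the crossing took. Over $K$ steps, these uncertainties add up to about $\sqrt{nK}$ steps.

The last iterate therefore behaves like a random iterate from a window of length $\sqrt{nK}$. Since $J$ is bounded, only about $1/(\alpha\epsilon^2)$ iterates of the window are bad. The ratio of these two numbers is the main term of Theorem 1.

For the proof, set
$$\rho=\alpha^{0.98},\qquad m=\lfloor\alpha^{-0.98}\rfloor,\qquad n=m\big\lfloor \alpha^{-4/3}L^{-4}/m\big\rfloor .$$
Multiples of $m$ are called *grid times*. The *dithered chain* $\tilde\theta_k$ follows (1), except that an independent $\mathcal N(0,\rho^2I)$ vector is added on arrival at each positive grid time. Let $P$ be the Markov operator of (1), and let $\mathcal G$ be convolution with $\mathcal N(0,\rho^2I)$. Between grid times, the dithered chain has operator $Q=P^m\mathcal G$.

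#### 4.1.1 Three Key Steps

**Proposition 1 (few bad iterates).** *Let $\alpha L^7\le\epsilon^2\le1$ and $W\le\alpha^{-4}$. From every starting point,*
$$\sum_{k\le W,\ m|k}\mathbb P(\tilde\theta_k\text{ is not an }\epsilon\text{-SOSP})\le\frac{CL^4}{m\epsilon^2}\Big(\frac1\alpha+\frac Wn\Big).$$

The proof is in Appendix C. The next proposition, proved in Appendix D, finds a binomial random time hidden inside the deterministic time $K$.

**Proposition 2 (hidden random time).** *There is $c_0>0$ with the following property. Let $K\ge\frac12\alpha^{-7/3}$ and $0<d\le n$ be grid times, and put $M=\lfloor c_0K/n\rfloor$. Then there is a measure $\mu$ of total mass in $[1-M^{-1/2},1]$ such that, for every grid time $e\ge0$,*
$$\operatorname{Law}(\tilde\theta_{K+e})\ \ge\ \sum_{b=0}^M2^{-M}\binom Mb\,\mu Q^{(e+bd)/m}.$$

Finally, we remove the dither. The proof is in Appendix E.

**Proposition 3 (the dither is invisible).** *Let $K\le\alpha^{-8/3-2/25}$ be a grid time, and let $\tilde\theta_0=\theta_0$. For every measurable $\varphi:\mathbb R^p\to[0,1]$,*
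$$|\mathbb E\varphi(\tilde\theta_K)-\mathbb E\,\mathcal G\varphi(\theta_K)|\le\alpha^{1/25}.$$

#### 4.1.2 Proof of Theorem 1

All bounds are uniform in the starting point. By the Markov property, we may therefore replace $K$ by the largest grid time not exceeding $\min\{K,\alpha^{-8/3-2/25}\}$. If the second entry is the minimum, the first term of the bound is then at most $C\alpha^{1/25}$.

Let $\varphi$ be the indicator of the points that are not $(\epsilon/4)$-SOSPs, and put $q(k)=\mathbb E\varphi(\tilde\theta_k)$. If $\theta$ is not an $\epsilon$-SOSP, then $\varphi=1$ on $\mathbb B(\theta,c\epsilon)$. Since $\rho=o(\epsilon)$, this gives $\mathcal G\varphi(\theta)\ge\frac12$. By Proposition 3, the failure probability is at most $2q(K)+2\alpha^{1/25}$.

A $\mathrm{Bin}(M,\frac12)$ law and its shift by one differ by at most $CM^{-1/2}$ in total variation. Proposition 2, with $e=0$ and $e=d$, thus gives $|q(K)-q(K+d)|\le CM^{-1/2}$ for every grid time $d\le n$. Average over these shifts, and then apply Proposition 2 with $d=n$:
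$$q(K)\le\frac C{\sqrt M}+\frac mn\sum_{0\le e<n,\ m|e}\ \sum_{b=0}^M2^{-M}\binom Mb\,\mu Q^{(e+bn)/m}\varphi .$$
The terms with $|b-M/2|>L\sqrt M$ have a negligible sum. In the other terms, the binomial weight is at most $CM^{-1/2}$, and the times $e+bn$ are distinct grid times in a window of length $CLn\sqrt M$. Proposition 1, applied from the start of that window, yields
$$q(K)\le\frac C{\sqrt M}+\frac{CL^4}{\epsilon^2\alpha\, n\sqrt M}+\frac{CL^5}{n\epsilon^2}.$$
Here $n\sqrt M\ge c\alpha^{-2/3}L^{-2}\sqrt K$, so the middle term has the required form. The first term is at most $C\sqrt\alpha$, and the last is at most $CL\alpha^{1/3}$. ∎

## 5 Related Work and Future Work

### 5.1 First-Order Measurement

A randomly chosen iterate of SGD is $\epsilon$-stationary after $\mathcal O(\epsilon^{-4})$ steps (Ghadimi and Lan, 2013). With diminishing step-sizes, the gradient at the last iterate tends to zero (Bertsekas and Tsitsiklis, 2000; Liu and Yuan, 2022), but those results give no rate for it. Dutta et al. (2023) ask which additional assumptions on a non-convex objective ensure last-iterate convergence. Theorem 1 shows that conditions on the noise can replace assumptions on the shape of the landscape.

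Drori and Shamir (2020) time a steep region to meet the last iterate, along a direction with almost no noise. Our lower bound borrows the idea of a timed steep region, but it must keep time in the presence of non-degenerate noise.

### 5.2 Second-Order Measurement

Daneshmand et al. (2018) showed that sampling noise can suffice for leaving saddle points. Table 1 lists later bounds together with the point to which each applies. Methods that select or average their output are not subject to Theorem 2.

| Work | Method | Point guaranteed | Complexity |
|---|---|---|---|
| Jin et al. (2021) | SGD with injected noise | some iterate | $\widetilde{\mathcal O}(\epsilon^{-4})$ |
| Fang et al. (2019) | SGD with dispersive noise | adaptive average | $\widetilde{\mathcal O}(\epsilon^{-7/2})$ |
| Zhang et al. (2020) | modified policy gradient | some iterate | $\widetilde{\mathcal O}(\epsilon^{-9})$ |
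| Mu and Klabjan (2024) | biased policy gradient | some iterate | $\widetilde{\mathcal O}(\epsilon^{-13/2})$ |
| Yang et al. (2020) | REINFORCE, strict-saddle landscape | last iterate | $\widetilde{\mathcal O}(\epsilon^{-9/2})$ |
| This paper | REINFORCE, any smooth landscape | last iterate | $\widetilde\Theta(\epsilon^{-16/3})$ |

*Table 1: Samples needed for an $\epsilon$-SOSP at constant confidence.*

Several of our tools have earlier sources.

- The quadratic block analysis at radius $\alpha^{1/3}$ follows the approach of Fang et al. (2019). Comparing two runs near a saddle is an idea of Jin et al. (2021).
- Extracting fair coins from overlapping laws is classical (Mineka, 1973), and is related to the zero–two law (Ornstein and Sucheston, 1970).
- Lemmas 4 and 7 use Lindeberg replacement and frozen-coefficient expansions; see Konakov and Mammen (2000) for chains with densities.
- Ratchets and Brownian clocks come from statistical physics (Reimann, 2002; Barato and Seifert, 2016). Lemma 8 solves a cell problem of periodic homogenization (Bensoussan et al., 1978).

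### 5.3 Future Work

Our results concern constant step-sizes. We do not determine the best deterministic schedule, the sharp dependence on $p$ and $\omega$, or the sharp rate for $\delta<\epsilon^{1/13}$.

## 6 Conclusion

The sampling noise of REINFORCE is enough to make its final policy second-order stationary on every landscape allowed by Assumptions 1–3. With a constant step-size, this takes $\widetilde\Theta(\epsilon^{-16/3}\delta^{-2})$ trajectories in the stated range of $\delta$.

## Appendix A. Table of Notations

| Symbol | Meaning |
|---|---|
| $T(x)$ | the noiseless step $x+\alpha\nabla J(x)$ |
| $F_x(y)$ | its linearization $y+\alpha\nabla J(x)+\alpha\nabla^2J(x)(y-x)$ |
| $P_xw(y)$ | the frozen operator $\int w(F_x(y)+\alpha\xi)\,\nu_x(d\xi)$ |
| $N_x$ | the same operator with $\mathcal N(0,\Sigma(x))$ in place of $\nu_x$ |

We often use the relations $\rho^2/m=o(\alpha^2)$, $\rho^2n/m=o(\alpha)$ and $\alpha^2n^{3/2}\le L^{-6}$.

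## Appendix B. Some Lemmas

**Proof of Lemma 1.** Put $S=\sum_t\nabla\log\pi_\theta(a_t|s_t)$. Then $\nabla J=\mathbb E[RS]$ and $\nabla^2J=\mathbb E[R(SS^\top+\nabla S)]$. This gives (P1) and the boundedness of the noise.

The trajectory densities at $\theta$ and $\theta'$ differ by at most $hG\|\theta-\theta'\|$ in $L^1$. For fixed $\tau$, the noise is Lipschitz in $\theta$. Subtracting $f(0)$ from $f$ now gives (P3).

For a unit vector $u$, let $X=\langle u,S\rangle$. The summands of $S$ are martingale differences, so $\mathbb EX=0$ and $\mathbb EX^2\ge\omega$. As $|X|\le hG$, we get $\mathbb EX_+=\mathbb EX_-\ge\omega/(2hG)$. If $\mathbb E[RX]\le0$, then $|RX-\mathbb E[RX]|\ge R_{\min}X_+$. Otherwise the same holds with $X_-$. Hence $\operatorname{Var}(RX)\ge(R_{\min}\omega/(2hG))^2$. ∎

**Lemma 2.** *Let $X$ be the original or the dithered chain, started at $y$ at a grid time, and let $k\le\alpha^{-0.99}$. For any $x$, w.o.p.*
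$$\|X_j-T^jx\|\le2\|y-x\|+\tfrac14L\alpha\sqrt k\qquad(j\le k).$$

*Proof.* The accumulated noise, including dithers, has variance proxy at most $C\alpha^2k$. Apply Azuma's inequality and then Grönwall's inequality, using $(1+C\alpha)^k\le2$. ∎

**Lemma 3.** *If $\|y-x\|\le r$, then*
$$|(P-P_x)w(y)|\le C\alpha r^2\|\nabla w\|_\infty+C\alpha^2r\|\nabla^2w\|_\infty,\qquad\|(P_x-N_x)w\|_\infty\le C\alpha^3\|\nabla^3w\|_\infty .$$

*Proof.* We have $\|T(y)-F_x(y)\|\le C\alpha r^2$. To change $\nu_y$ into $\nu_x$, apply (P3) to $\xi\mapsto w(z+\alpha\xi)-\alpha\langle\nabla w(z),\xi\rangle$, where $z=F_x(y)$. On the supports, this function has Lipschitz constant at most $C\alpha^2\|\nabla^2w\|_\infty$. The subtracted term integrates to zero under both laws. The second bound follows from Taylor's formula, because the first two moments agree. ∎

**Lemma 4 (Gaussian approximation).** *Let $k\le\alpha^{-2}$. Fix anchor points $x_0,\dots,x_{k-1}$ such that all products of consecutive matrices $I+\alpha\nabla^2J(x_j)$ have norm at most $C$. Let $X$ follow (1) from a fixed point, possibly with dithers at prescribed times before $k$. Suppose that w.o.p. $\|X_j-x_j\|\le r$ for all $j<k$.*

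*Let $Z$ be the Gaussian chain with the same start and dither times that uses $N_{x_j}$ at step $j$. If $\|\nabla^qf\|_\infty\le C\rho^{-q}$ for $0\le q\le3$, then*
$$|\mathbb Ef(X_k)-\mathbb Ef(Z_k)|\le C\big(r^2\sqrt k+rL+\alpha^{0.02}\big).$$

*Proof.* Let $w_j(y)$ be the expectation of $f(Z_k)$ given the value $y$ at time $j$, before any dither at that time. Given this value, $Z_k$ is $\Phi y$ plus a Gaussian vector, where $\Phi$ is the product of the remaining matrices.

Each of the remaining $k-j$ noise terms is multiplied by a partial product $\Phi'$, and $\Phi=\Phi'\Phi''$ with $\|\Phi''\|\le C$. The covariance therefore dominates $c\alpha^2(k-j)\Phi\Phi^\top$. It follows that $w_j$ is a bounded function convolved with $\mathcal N(0,c\alpha^2(k-j)I)$. We may also differentiate $f$ directly. Together, these give
$$\|\nabla^qw_j\|_\infty\le C\ell_{k-j}^{-q},\qquad\ell_i=\max\{\rho,\alpha\sqrt i\}.$$
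The difference of expectations equals $\sum_j\mathbb E(P-N_{x_j})w_{j+1}(X_j)$. By Lemma 3, its absolute value is, up to a negligible term, at most
$$C\sum_{i<k}\Big(\frac{\alpha r^2}{\ell_i}+\frac{\alpha^2r}{\ell_i^2}+\frac{\alpha^3}{\ell_i^3}\Big)\le C\Big(r^2\sqrt k+rL+\frac\alpha\rho\Big).\qquad∎$$

For a point $x$, put $H=\nabla^2J(x)$, $b=\nabla J(x)$ and $A=I+\alpha H$. Given a constant $\Lambda\ge2$, define
$$\Gamma_k=\sum_{j<k}\|A^jb\|^2+\|A^k\|^2,\qquad\kappa(x)=\inf\{k\ge1:\Gamma_k\ge\Lambda\}.$$
We call $x$ *calm* if $\kappa(x)>3n$.

**Lemma 5 (one block).** *There are constants $\Lambda,C_1,C_2$ with the following property. Start the dithered chain at $x$ at any time, and let $X_j$ be its position $j$ steps later. Let $1\le k\le\min\{\kappa(x),3n\}$. Then:*

1. *$\|A^j\|\le C$ for $j\le k$, and $\sum_{j\le k}\|A^jb\|^2\le C$.*
2. *W.o.p., $\|X_j-x\|\le CL\alpha\sqrt n$ and $\|\nabla J(X_j)-A^jb\|\le C_2L\sqrt\alpha$ for all $j\le k$.*
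3. *W.o.p., $|J(X_k)-J(x)|\le CL\rho$.*
4. *$\mathbb EJ(X_k)-J(x)\ge-C_1\alpha$. If $k=\kappa(x)$, this expected gain is at least $\alpha$.*

*Proof.* Constants may depend on $\Lambda$ unless we say otherwise. Part 1 follows from $\Gamma_j<\Lambda$ for $j<k$, together with $\|A\|\le2$ and $\|b\|\le C$. Since $\|A^kb\|\le C\|A^jb\|$ for $j\le k$, it also gives $\|A^kb\|\le C/\sqrt k$.

For an eigenvalue $\lambda$ of $H$, put $a=1+\alpha\lambda$. Then
$$\alpha\lambda\sum_{i<j}a^{2i}=\frac{a^{2j}-1}{2+\alpha\lambda},\tag{3}$$
which is bounded for $j\le k$. Write $X_j-x=z_j+\zeta_j+e_j$, where
$$z_j=\alpha\sum_{i<j}A^ib,\qquad\zeta_j=\sum_{i<j}A^{j-1-i}(\alpha\xi_i+\text{dither}_i),\qquad e_j=\alpha\sum_{i<j}A^{j-1-i}\,\mathcal O(\|X_i-x\|^2).$$

Let $r=L(\alpha\sqrt k+\rho)$. Then $\alpha kr=o(1)$, $\sqrt k\,r^2\le CL^{-4}$ and $r^3\le C\alpha L^{-3}$. By Cauchy–Schwarz, Azuma's inequality and (3), w.o.p. for all $j\le k$,
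$$\|z_j\|+\|\zeta_j\|\le Cr,\qquad\||H|^{1/2}\zeta_j\|\le CL\sqrt\alpha .$$
On this event, induction on $j$ gives $\|X_j-x\|\le Cr$ and $\|e_j\|\le C\alpha kr^2=o(r)$. Cauchy–Schwarz and (3), applied in each eigendirection, also give
$$\||H|^{1/2}e_j\|\le C\sqrt{\alpha k}\,r^2\le C\sqrt\alpha\,L^{-4}.$$
Since $b+Hz_j=A^jb$ and $r^2\le\sqrt\alpha$, part 2 follows.

Let $\hat J(z)=\langle b,z\rangle+\frac12z^\top Hz$. In the expansion of $J(X_k)$, the cubic remainder and the terms $\langle A^kb+H\zeta_k,e_k\rangle+\frac12e_k^\top He_k$ are all $\mathcal O(\alpha L^{-3})$. Thus w.o.p.
$$J(X_k)-J(x)=\hat J(z_k)+\langle A^kb,\zeta_k\rangle+\tfrac12\zeta_k^\top H\zeta_k+\mathcal O(\alpha L^{-3}).$$
Summing the gains of gradient ascent on $\hat J$ shows that $\hat J(z_k)$ lies between $\alpha/2$ and $2\alpha$ times $\sum_{j<k}\|A^jb\|^2$. Part 3 follows.

Now take expectations; the exceptional event contributes a negligible amount. The term linear in $\zeta_k$ has mean zero. By (P2) and (3), an eigendirection contributes
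$$\alpha\sigma^2\frac{a^{2k}-1}{2+\alpha\lambda}+o(\alpha)$$
to $\mathbb E\zeta_k^\top H\zeta_k$, where $\sigma^2$ lies between two positive constants independent of $\Lambda$. Hence, for small $\alpha$, the expected gain is at least $\alpha(c_1\Gamma_k-C_1)$, with $c_1,C_1$ independent of $\Lambda$. Choose $\Lambda=\max\{2,(C_1+1)/c_1\}$. ∎

## Appendix C. Proof of Proposition 1

Define the excess gradient $u_k=(\|\nabla J(\tilde\theta_k)\|-C_2L\sqrt\alpha)_+$.

**Step 1: the total excess is small.** Cut the run into blocks. A block starting at $x$ has length $3n$ if $x$ is calm, and length $\kappa(x)$ otherwise. Let $N$ be the number of blocks that start before a time $W'\le2\alpha^{-4}$. At most $W'/n+1$ of them are calm.

By Lemma 5(4), optional stopping and the boundedness of $J$,
$$C\ge\alpha\,\mathbb EN-\alpha(C_1+1)(W'/n+1).$$
By Lemma 5(1)–(2), each block contributes at most $C$ to $\sum u_k^2$ w.o.p. Therefore
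$$\sum_{k<W'}\mathbb Eu_k^2\le C\Big(\frac1\alpha+\frac{W'}n\Big).\tag{4}$$

**Step 2: a bad point produces excess.** Let $n_1=\lceil C_3L/(\alpha\sqrt\epsilon)\rceil$, with $C_3$ large, so that $m\le n_1\le n$. Start the chain at a grid time from a point $x$ that is not an $\epsilon$-SOSP. We claim that
$$\frac1m\sum_{j<m}\mathbb Eu_j^2+\frac1{n_1}\sum_{j<n_1}\mathbb Eu_j^2\ge\frac{c\epsilon^2}{L^4}.\tag{5}$$
For $k\le n_1$, Azuma's inequality gives w.o.p.
$$\max_{j\le k}\|\tilde\theta_j-x\|\le\alpha\sum_{j<k}u_j+CL\sqrt\alpha\,(1+\alpha k).\tag{6}$$

Suppose first that $\|\nabla J(x)\|>\epsilon$. By (6), for each $j<m$,
$$\epsilon\le u_j+C\alpha\sum_{i<m}u_i+CL\sqrt\alpha .$$
Since $\alpha m\le1$ and $L\sqrt\alpha=o(\epsilon)$, averaging over $j$ proves (5).

Suppose instead that $H=\nabla^2J(x)$ has largest eigenvalue $\lambda>\sqrt{\chi\epsilon}$, with unit eigenvector $v$. Put $t=\alpha n_1$ and $r=c_3/t$, with $c_3\le1$ small. The last term of (6) is $o(r)$, because $\alpha L^7\le\epsilon^2$. So if (6) holds and the chain leaves $\mathbb B(x,r)$ by time $n_1$, then
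$$\frac1{n_1}\sum_{j<n_1}u_j\ge\frac r{2t}\ge\frac{c\epsilon}{L^2}.$$
It remains to show that the chain leaves with probability at least $c$.

Run two copies with the same dithers and conditionally independent trajectories. Their difference satisfies
$$z_{j+1}=(I+\alpha H_j)z_j+\alpha\eta_j,\qquad z_0=0 .$$
Here $H_j$ is the average Hessian on the segment joining the copies. The $\eta_j$ are bounded martingale differences with conditional covariance at least $cI$. Once either copy has left the ball, continue this recursion with $H_j=H$. Then $\|H_j-H\|\le\chi r$ at all times.

Put $a=1+\alpha\lambda$ and $\sigma^2=\alpha/\lambda$. For $j\le n_1$,
$$\mathbb E\|z_j\|^2\le C\alpha^2\sum_{i<j}(a+\alpha\chi r)^{2i}\le C\sigma^2a^{2j}.$$
Moreover,
$$\langle v,z_{n_1}\rangle=\alpha\sum_{j<n_1}a^{n_1-1-j}\langle v,\eta_j\rangle+\alpha\sum_{j<n_1}a^{n_1-1-j}\langle v,(H_j-H)z_j\rangle .$$
The first sum has $L^2$ and $L^4$ norms comparable to $\sigma a^{n_1}$. The second has $L^2$ norm at most $Cc_3\sigma a^{n_1}$. For small $c_3$, the Paley–Zygmund and Chebyshev inequalities give $\|z_{n_1}\|\ge c\sigma a^{n_1}$ with probability at least $c$. For large $C_3$, this exceeds $2r$, so one copy has left the ball. Both copies have the same law, which proves (5).

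**Step 3: summation.** Apply (5) at each bad grid time up to $W$. Every $u_k^2$ receives total weight at most $3/m$. Now use (4) with $W'=W+n_1$. ∎

## Appendix D. Proof of Proposition 2

**Step 1: two running times have overlapping laws.** Suppose the chain is at a calm point $x$ at time $t$. Let $k\ge n$ be the least integer such that $t+k$ is a grid time. We show that the laws after $k$ and $k+d$ further steps have a common part of mass at least some constant $c_2\in(0,1)$.

Apply Lemma 4 with all anchors equal to $x$ and $r=CL\alpha\sqrt n$, as Lemma 5 permits. Take $f=\mathcal G\varphi$, with $0\le\varphi\le1$, to account for the last dither. Each of the two laws is then within $o(1)$ of a Gaussian law in total variation.

By (P2), Lemma 5(1) and $\rho^2/m\le\alpha^2$, both Gaussian covariances lie between constant multiples of $\alpha^2\sum_{j<n}A^{2j}$. For each eigenvalue $a$ of $A$, Lemma 5(1) and pairing of consecutive terms give
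$$\sum_{j<3n}a^j\le C\sum_{j<n}a^j\le C\sum_{j<n}a^{2j}.$$
The two means differ by $\alpha\sum_{k\le j<k+d}A^jb$. In the metric of either inverse covariance, this vector therefore has squared length at most $C\sum_{j<n}\|A^jb\|^2\le C$. After a common affine change of variables, both Gaussian densities are at least $c$ on the unit ball. This proves the overlap.

**Step 2: coins that leave no trace.** Generate the chain in blocks. From a point $x$ that is not calm, run $\kappa(x)$ steps. From a calm point, toss a fair coin $\beta\in\{0,1\}$ and run $k+\beta d$ steps.

By Step 1, the law of the endpoint can be written as $c_2\varpi+(1-c_2)\varpi_\beta$, where the probability measure $\varpi$ does not depend on $\beta$. With probability $c_2$, independently of the coin, call the block *blind* and draw its endpoint from $\varpi$. Otherwise draw it from $\varpi_\beta$.

The coin of a blind block affects neither its endpoint nor the time modulo $m$. Hence it affects no later endpoint, mark or block length. Let $Y$ be the endpoint of the $M$-th blind block. That block ends at time $t_*+dB$, where $B\sim\mathrm{Bin}(M,\frac12)$ is independent of $(t_*,Y)$. We set $t_*=\infty$ if there is no such block. Define
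$$\mu=\mathbb E\big[\mathbf 1\{t_*+dM\le K\}\,Q^{(K-t_*-dM)/m}(Y,\cdot)\big].$$
The end of the $M$-th blind block is a randomized stopping time. The Markov property at that time gives the claimed inequality, with $b=M-B$.

**Step 3: there are enough blind blocks.** For block $i$, put
$$\Xi_i=(\text{gain of }J\text{ in the block})+\alpha(C_1+1)c_2^{-1}\mathbf 1\{\text{the block is blind}\}.$$
By Lemma 5, given the earlier blocks, $\Xi_i$ has mean at least $\alpha$ and second moment at most $CL^2\rho^2$.

Let $N=\lfloor K/(4n)\rfloor$, so that $\alpha N\ge cL^4$. If fewer than $M$ of the first $N$ blocks are blind, then, for small $c_0\le\frac14$,
$$\sum_{i\le N}\Xi_i\le C+C\alpha M\le\alpha N/2 .$$
By Chebyshev's inequality, this event has probability at most $CL^2\rho^2/(\alpha^2N)\le M^{-1/2}$. Outside it, $t_*+dM\le3nN+nM\le K$. ∎

## Appendix E. Proof of Proposition 3

We first show that one dither changes a value function by $\mathcal O(\alpha^{0.94})$. There can be about $\alpha^{-1.77}$ dithers, so these errors cannot simply be added. We then bound each error by a local standard deviation. The corresponding variances have a bounded sum, so only the square root of the number of dithers appears.

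### E.1 The Effect of One Dither

A bounded function has *bandwidth* $\Omega$ if its Fourier transform is supported in $\mathbb B(0,\Omega)$.

**Lemma 6.** *Let $\eta_1,\dots,\eta_i$ be independent and centered, with norm at most $C$ and covariance at least $cI$. There is $c_4>0$ such that every $f$ of bandwidth $c_4/\alpha$ satisfies*
$$\Big\|\nabla^q\,\mathbb Ef\Big(\cdot+\alpha\sum_l\eta_l\Big)\Big\|_\infty\le\frac{C\|f\|_\infty}{(\alpha\sqrt{i+1})^q}\qquad(0\le q\le2).$$

*Proof.* Rescale so that $\alpha=1$. Let $\phi_l$ be the characteristic function of $\eta_l$. For small $c_4$, on $\mathbb B(0,2c_4)$ we have $|\phi_l(z)|\le e^{-c\|z\|^2}$ and $\|\nabla\phi_l(z)\|\le C\|z\|$. Each higher derivative is bounded.

Take a smooth cutoff $\vartheta$ supported in that ball and equal to one near $\mathbb B(0,c_4)$. Up to a unimodular factor, a partial derivative of order $q$ of the expectation acts on $f$ by the Fourier multiplier $\Psi(z)=z^\beta\vartheta(z)\prod_l\phi_l(z)$, where $|\beta|=q$.

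Put $\ell=\sqrt{i+1}$. By Leibniz's rule, the function $z\mapsto\ell^q\Psi(z/\ell)$ and its derivatives up to order $p+1$ are bounded by $Ce^{-c\|z\|^2}$. Its inverse Fourier transform thus has $L^1$ norm at most $C$. That norm does not change when the multiplier is dilated. ∎

**Lemma 7.** *For every measurable $V:\mathbb R^p\to[0,1]$, we have $\|(I-\mathcal G)P^m\mathcal GV\|_\infty\le C\alpha^{0.94}$.*

*Proof.* Fix $x$, and put $x_k=T^kx$, $P_k=P_{x_k}$, $r=L\alpha\sqrt m$ and $\Omega=L/\rho$. Note that $r\sqrt m\le1$ and $r^2L\le\rho$. Smoothly cutting off the Fourier transform of the Gaussian changes $\mathcal GV$ negligibly and gives a function $f$ of bandwidth $\Omega$.

For $k\le j\le m$, we can write $P_k\cdots P_{j-1}u(y)=\mathbb E\,u(\Phi(y+W)+\text{const})$. Here $\|\Phi^{\pm1}\|\le2$, and $W$ is $\alpha$ times a sum of $j-k$ vectors as in Lemma 6. So the product at most doubles the bandwidth. Since $\alpha\Omega=o(1)$, every $u$ of bandwidth $3\Omega$ satisfies
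$$\|\nabla^qP_k\cdots P_{j-1}u\|_\infty\le\frac{C\|u\|_\infty}{(\alpha\sqrt{j-k+1})^q}\qquad(0\le q\le2).\tag{7}$$

*The error of freezing.* Put $w_k=P_k\cdots P_{m-1}f$. For $k<m$, write $i=m-k$ and define
$$E_k(z,y)=\int w_{k+1}\big(F_{x_k}(y)+T(z)-F_{x_k}(z)+\alpha\xi\big)\,\nu_z(d\xi)-P_kw_{k+1}(y).$$
Then $E_k(y,y)=(P-P_k)w_{k+1}(y)$ and $E_k(x_k,y)=0$. As a function of $y$, $E_k$ has bandwidth $2\Omega$. By (7) and the argument of Lemma 3, its Lipschitz constant in $z\in\mathbb B(x_k,r)$ is at most
$$C\alpha r\|\nabla w_{k+1}\|_\infty+C\alpha^2\|\nabla^2w_{k+1}\|_\infty\le C\big(r/\sqrt i+1/i\big)\le C/i .$$

Let $\Pi_k$ be the projection onto that ball, and put $e_k(y)=E_k(\Pi_ky,y)$. Then $\|e_k\|_\infty\le Cr/i$.

Fix a Schwartz kernel whose Fourier transform equals one near $\mathbb B(0,2)$ and vanishes outside $\mathbb B(0,3)$. Let $S$ be convolution with its dilation $k_\Omega$ to scale $1/\Omega$. Since $S$ reproduces $E_k(z,\cdot)$ for each fixed $z$,
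$$|Se_k(y)-e_k(y)|=\Big|\int k_\Omega(u)\big[E_k(\Pi_k(y-u),y-u)-E_k(\Pi_ky,y-u)\big]du\Big|\le\frac{C\rho}i.\tag{8}$$

*A smooth correction.* Define
$$v_k=\sum_{j=k}^{m-1}P_k\cdots P_{j-1}Se_j,\qquad U_k=w_k+v_k .$$
Apply (7) and split the sum at its midpoint. This gives
$$\|\nabla^qv_k\|_\infty\le\frac{CrL}{(\alpha\sqrt{m-k+1})^{q}}\qquad(0\le q\le2).$$
On $\mathbb B(x_k,r)$, (8) and Lemma 3 now yield
$$|PU_{k+1}-U_k|=|e_k-Se_k+(P-P_k)v_{k+1}|\le\frac{C(\rho+r^2L)}i\le\frac{C\rho}i .$$

By Lemma 2, a chain started in $\mathbb B(x,r/4)$ stays in these balls w.o.p. Since $U_m=f$, summing over $k$ gives $|P^mf-U_0|\le C\rho L$ on $\mathbb B(x,r/4)$. A dither from $x$ lands in that ball w.o.p. Hence
$$|(I-\mathcal G)P^mf(x)|\le C\rho L+C\rho^2\|\nabla^2U_0\|_\infty\le C\rho L+\frac{C\rho^2}{\alpha^2m}\le C\alpha^{0.94}.\qquad∎$$

### E.2 Summing the Errors

Let $N=K/m$, so that $N\le\alpha^{-1.77}$. Let $V_j=Q^{N-j}\varphi$ be the value functions of the dithered chain. We evaluate them along the *original* chain:
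$$Y_j=\mathcal GV_j(\theta_{jm}),\qquad\Delta_j=\mathbb E_jY_{j+1}-Y_j=(I-\mathcal G)P^m\mathcal GV_{j+1}(\theta_{jm}).$$
Here $\mathbb E_j$ and $\operatorname{Var}_j$ are conditional on the run up to time $jm$. We have $\mathbb EY_1=\mathbb E\varphi(\tilde\theta_K)$ and $Y_N=\mathcal G\varphi(\theta_K)$. It therefore suffices to bound $D=\sum_{j<N}\mathbb E|\Delta_j|$.

Let $O_{j,i}$ be the oscillation (supremum minus infimum) of $V_{j+i}$ on the ball
$$\mathbb B_{j,i}=\mathbb B\big(T^{im}\theta_{jm},\,L\alpha\sqrt{im}\big).$$
By *clipping* $V_{j+i}$ we mean truncating it everywhere at its infimum and supremum on this ball. By Lemma 2, clipping $V_{j+1}$ changes $\Delta_j$ negligibly. Lemma 7 then gives
$$|\Delta_j|\le C\alpha^{0.94}O_{j,1}+\text{negligible}.\tag{9}$$

*Oscillation is controlled by variance.* Put $i_l=\lceil L^2\rceil^l$ for $0\le l\le100$. Let $i=i_l$ and $i'=i_{l+1}$, with $j+i'\le N$. We claim that
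$$O_{j,i}\le C\sqrt{\operatorname{Var}_jY_{j+i'}}+C\alpha^{0.01}O_{j,i'}+\text{negligible}.\tag{10}$$

Let $f$ be $\mathcal G$ applied to the clipped $V_{j+i'}$. Write $O=O_{j,i'}$ and $\bar f=\mathbb E_jf(\theta_{(j+i')m})$. We use Lemma 4 twice, with anchors on the noiseless path from $\theta_{jm}$ and $r=L\alpha\sqrt{i'm}$. Lemma 2 supplies the localization, and the error factor is $\mathcal O(\alpha^{0.02})$.

Apply it first to the dithered chain from any $y\in\mathbb B_{j,i}$, with test function $f-\bar f$. Apply it next to the original chain from $\theta_{jm}$, with test function $(f-\bar f)^2$. Up to negligible terms, this gives Gaussian laws $\mathsf g_y$ and $\mathsf g$ with
$$V_{j+i}(y)-\bar f=\int(f-\bar f)\,d\mathsf g_y+\mathcal O(\alpha^{0.02}O),$$
$$\operatorname{Var}_jY_{j+i'}=\int(f-\bar f)^2\,d\mathsf g+\mathcal O(\alpha^{0.02}O^2).$$

Both covariances equal $\alpha^2i'm\,(\Sigma(\theta_{jm})+o(1))$. Indeed, $\alpha i'm$, $i/i'$ and $\rho^2/(\alpha^2m)$ tend to zero, and $\Sigma$ is Lipschitz by (P3). The means differ by at most $2L\alpha\sqrt{im}\le2\alpha\sqrt{i'm}$. Hence $\int(d\mathsf g_y/d\mathsf g)^2\,d\mathsf g\le C$, and Cauchy–Schwarz proves (10).

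Iterating (10) one hundred times gives, for $j\le N-i_{100}$,
$$O_{j,1}\le C\sum_{l=1}^{100}\sqrt{\operatorname{Var}_jY_{j+i_l}}+C\alpha.\tag{11}$$
For the at most $L^C$ remaining indices, we use $O_{j,1}\le1$.

*The variances have a bounded sum.* Since $0\le Y_j\le1$,
$$\sum_{j<N}\mathbb E(Y_{j+1}-Y_j)^2=\mathbb EY_N^2-Y_0^2-2\sum_{j<N}\mathbb E[Y_j\Delta_j]\le1+2D .$$
Also $\operatorname{Var}_jY_{j+i}\le\mathbb E_j(Y_{j+i}-Y_j)^2$. By Cauchy–Schwarz, it follows that
$$\sum_{j\le N-i}\mathbb E\sqrt{\operatorname{Var}_jY_{j+i}}\le i\sqrt{N(1+2D)} .$$
Combining this with (9) and (11), we obtain
$$D\le L^C\alpha^{0.94}\big(\sqrt{N(1+2D)}+\alpha N+1\big)\le3L^C\alpha^{0.055}(1+2D).$$
Thus $D\le\alpha^{1/25}$ for small $\alpha$. ∎

## Appendix F. Proof of Theorem 2

All constants in this appendix are universal, and $\theta^{(1)}$ denotes the first coordinate of $\theta$.

### F.1 A Ratchet

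Under the anisotropic noise (2), a periodic landscape with no average slope can produce a steady drift.

**Lemma 8.** *There are $2\pi$-periodic $C^4$ functions $F,u$ on $\mathbb R^2$ and a number $v>0$ such that $\|\nabla u\|_\infty\le\frac12$ and*
$$\tfrac12\operatorname{tr}(\Sigma_0\nabla^2u)+\partial_1F+\langle\nabla F,\nabla u\rangle=v.\tag{12}$$

*Proof.* Write the coordinates as $(x,y)$. Put
$$\mathcal A=\partial_{xx}+\partial_{xy}+\partial_{yy},\qquad F_1=\sin x+\sin y+\sin(x+y).$$
Define mean-zero periodic functions $u_j$ by
$$\mathcal Au_1+\partial_xF_1=0,\qquad\mathcal Au_{j+1}+\langle\nabla F_1,\nabla u_j\rangle=v_{j+1},$$
where $v_{j+1}$ is the mean of $\langle\nabla F_1,\nabla u_j\rangle$.

On mean-zero periodic functions, $\mathcal A^{-1}$ gains two Sobolev derivatives. Hence $\|u_j\|_{H^6}\le C^j$, and $u=\sum_j\eta^ju_j$ converges in $C^4$ for small $\eta>0$. It satisfies $\|\nabla u\|_\infty\le\frac12$ and solves (12) with $F=\frac6{11}\eta F_1$ and $v=\frac6{11}\sum_{j\ge2}\eta^jv_j$.

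To find the sign of $v$, compute $u_1=\cos x+\frac13\cos(x+y)$ and
$$\begin{aligned}\langle\nabla F_1,\nabla u_1\rangle={}&-\tfrac16\sin x+\tfrac13\sin y-\tfrac12\sin2x-\tfrac23\sin(2x+y)\\&-\tfrac16\sin(x+2y)-\tfrac13\sin(2x+2y).\end{aligned}$$
Thus $v_2=0$. Also, $u_2$ equals $-\frac16\sin x+\frac13\sin y$ plus terms whose frequencies do not occur in $F_1$. So $v_3=\frac12(-\frac16+\frac13)=\frac1{12}$, and $v>0$ for small $\eta$. ∎

### F.2 The Three Cases

For $y_0\in\mathbb R$, a *ramp at $y_0$* is a function $\psi:\mathbb R\to[0,\frac15]$ with universally bounded first three derivatives such that:

- $\psi=0$ on $(-\infty,y_0]$, and $0\le\psi'\le3\epsilon$ everywhere;
- $\psi'=3\epsilon$ on $[y_0+\sqrt\epsilon,\ y_0+\frac1{20\epsilon}]$.

We obtain one by switching the slope on and off smoothly over intervals of length $\sqrt\epsilon$. Put $B=\lfloor1/(200\alpha\epsilon^2)\rfloor$, and let $C_0$ be a large constant.

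**Case I: $\alpha\ge C_0\epsilon^2$.** Take $U=\frac14\sin(\theta^{(1)}/\ell)$, with $\ell$ a large constant, and $\theta_0=0$. Let $k=\lceil1/\alpha\rceil$. In $k$ steps the first coordinate moves by at most $12$. If $K<k$, the final gradient is therefore bounded below by a constant.

Otherwise, condition on $\theta_{K-k}$. Then $X=\theta_K^{(1)}$ is the sum of its noiseless value, a martingale and an error term. The martingale has $L^2$ and $L^4$ norms comparable to $\sqrt\alpha$. By Grönwall's inequality, the error is at most $C\ell^{-2}$ times the largest absolute value of the martingale. For large $\ell$, Doob's inequality gives $\operatorname{Var}X\ge c\alpha$ and $\mathbb E(X-\mathbb EX)^4\le C\alpha^2$.

By the Paley–Zygmund inequality, $\mathbb P(|X-z|\ge c\sqrt\alpha)\ge c$ for every $z$. Take for $z$ the zero of $\partial_1U$ nearest to $\theta^{(1)}_{K-k}$. All other zeros are at distance at least one from $X$. With probability at least $c$, the final gradient thus has norm at least $c\sqrt\alpha$. This exceeds $\epsilon$ for large $C_0$.

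**Case II: $\alpha<C_0\epsilon^2$ and $K\le B$.** Take $U=\psi(\theta^{(1)})$, and start in the middle of the ramp. The total drift is at most $3\epsilon\alpha B\le0.015/\epsilon$. The accumulated noise has variance at most $C\alpha^2B\le C$. With probability at least $\frac12$, the final gradient has norm $3\epsilon$.

**Case III: $\alpha<C_0\epsilon^2$ and $K>B$.** Since $K\le c\,\epsilon^{-16/3-2/13}$ and $\frac{16}3+\frac2{13}<\frac{11}2$, we have $\alpha\ge\epsilon^{7/2}$. We also have $K\le\alpha^{-4}$. Put $w=\alpha^{1/3}$ and
$$U(\theta)=\alpha F(\theta/w)+\psi(\theta^{(1)}),\qquad Y(\theta)=\theta^{(1)}+w\,u(\theta/w),\qquad\theta_0=0 .$$
Since $\alpha/w^3=1$, this $U$ is admissible in Example 1.

The sequence $Y_k=Y(\theta_k)$ has increments $\mathcal O(\alpha)$ and stays within $Cw$ of $\theta_k^{(1)}$. Expand $Y$ to third order, with remainder $\mathcal O(\alpha^4/w^3)$. By (2), (12) and $\|\nabla U\|^2\le C(\alpha^{4/3}+\epsilon\psi')$,
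$$\mathbb E[Y_{k+1}-Y_k\mid\theta_k]=v\alpha^{5/3}+\mathcal O(\alpha^3)+\beta_k\,\alpha\,\psi'(\theta_k^{(1)}),\qquad0\le\beta_k\le2.\tag{13}$$
Let $D=v\alpha^{5/3}B/10$, which is comparable to $\alpha^{2/3}\epsilon^{-2}$. In the present range of $\alpha$,
$$\sqrt\epsilon+w+\alpha\sqrt B=o(D),\qquad D=o(1/\epsilon),\qquad D\alpha^{-1/3}\ge c\,\epsilon^{-5/6}.\tag{14}$$

*Placing the ramp.* First run the chain with $\psi=0$. By (13), Chebyshev's inequality and $\alpha^3K\le\alpha\sqrt K$, the value $Y_{K-B}$ lies in a fixed interval of length $C\alpha\sqrt K$ with probability at least $\frac12$. By the pigeonhole principle, some interval $[a-D,a]$ contains $Y_{K-B}$ with probability at least
$$q=c\min\{1,\ D/(\alpha\sqrt K)\}.$$

The drift in (13) is at least $v\alpha^{5/3}/2$. By Azuma's inequality and (14),
$$\mathbb P\Big(\max_{k\le K-B}Y_k>Y_{K-B}+D\Big)\le\sum_{j=1}^K\exp\Big(-\frac{(D+jv\alpha^{5/3}/2)^2}{Cj\alpha^2}\Big)\le Ke^{-cD\alpha^{-1/3}}\le\frac q2 .$$

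Place the ramp at $y_0=a+2D$. With probability at least $q/2$, the chain without the ramp has $Y_{K-B}\in[a-D,a]$, and its first coordinate has not yet reached $y_0$. The two policies agree below $y_0$, so the same holds for the chain with the ramp.

*The last $B$ steps.* Condition on this event. By (13), the total drift of $Y$ in the last $B$ steps lies between $5D$ and $20D+0.03/\epsilon$. By (14), the martingale part has absolute value at most $D$ with probability at least $\frac12$. In that case,
$$y_0+\sqrt\epsilon\le\theta_K^{(1)}\le y_0+\frac1{20\epsilon},$$
and so $\partial_1J(\theta_K)\ge3\epsilon-C\alpha^{2/3}>\epsilon$. We have shown that
$$\mathbb P(\|\nabla J(\theta_K)\|>\epsilon)\ge c\min\Big\{1,\ \frac1{\epsilon^2\alpha^{1/3}\sqrt K}\Big\}.$$

Since $\alpha<C_0\epsilon^2$, this exceeds $\delta$ when $\delta_0$ and the constant in the bound on $K$ are small enough. For small $\delta_0$, the constant probabilities in Cases I and II also exceed $\delta$. ∎
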